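# The Exact Tradeoff Between Finitely and Infinitely Many Irrelevant Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum, Hellerstein and Littlestone proved that if a projection and embedding-closed (p.e.c.) class can be learned in polynomial time with a mistake bound growing as $n^\alpha$, where $\alpha<1$, then it can be learned in the infinite attribute model. Their mistake bound there grows as $m^{\alpha/(1-\alpha)}$, where $m$ is the number of attributes present in an instance. We strengthen this implication to an exact characterization. Unless all polynomial-size circuits are learnable in the mistake-bound model, the optimal exponents $(\alpha,\beta)$ of p.e.c. classes in the two models fill exactly the region $\alpha\le\beta\le\alpha/(1-\alpha)$, with the upper limit read as $\infty$ when $\alpha\ge1$. We prove that the assumption is necessary as well as sufficient. Under it, two questions of those authors have negative answers. Mistake-bound learnability does not imply learnability with infinitely many attributes, and attribute efficiency does not imply strong attribute efficiency.

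## 1 Introduction

This paper compares two ways of asking a learner to cope with irrelevant attributes. In the first, studied by Littlestone [12], there are $n$ attributes and the number of mistakes should grow slowly with $n$. In the second, due to Blum [2], there are infinitely many attributes, but at most $m$ are present in any instance.

The main theorem of Blum, Hellerstein and Littlestone [3, Theorem 1] leads from the first setting to the second. For classes closed under projection and embedding, it turns a mistake bound $Qn^\alpha$ with $\alpha<1$ into the bound $O(Q^{1/(1-\alpha)}m^{\alpha/(1-\alpha)})$. Those authors ask whether the sublinearity hypothesis can be dropped. They also ask whether a sublinear bound can always be improved to a logarithmic one. We know of no published answer to either question. Both are cases of a more general problem, which we solve here: which pairs of growth rates can a single class have in the two settings?

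The closest later work is that of Servedio [15], building on Decatur, Goldreich and Ron [5]. Under a cryptographic assumption, he gives a class that can be learned in polynomial time, and can be learned attribute-efficiently, but not both at once. Blanc, Koch, Strassle and Tan [1] derive tradeoffs between time and sample size from worst-case assumptions. In these constructions a concept is built for one value of $n$ and the input positions have fixed roles, so the classes lack the closure properties of [3].

For classes with those properties, Bshouty and Hellerstein [4] extend the query results of [3], and Klivans and Servedio [9] give improved algorithms for decision lists and parities. Feldman [6] relates attribute-efficient learning of parities to decoding random linear codes. This is evidence that a learnable class can fail to be attribute-efficiently learnable, but it does not determine how the two settings are related.

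### 1.1 The models

Let $V_n=\{v_1,\dots,v_n\}$ and $V_\infty=\{v_1,v_2,\dots\}$. In each trial of the mistake-bound (MB) model, the learner receives an assignment $x$ to $V_n$, predicts the value $f(x)$ of a boolean target, and then sees that value. In the infinite attribute (IMB) model, $x$ is an assignment to $V_\infty$ with finitely many ones, given as a list. We write $m\ge1$ for a bound on the number of ones in the instances seen, and $\hat m$ for a bound on their length in bits.

The target has $r$ relevant variables and size $s$. All learners are deterministic. A learner is *polynomial time* if its time per trial is $\mathrm{poly}(n,s)$ in the MB model, or $\mathrm{poly}(\hat m,r,s)$ in the IMB model. A class is *learnable* if such a learner makes $\mathrm{poly}(n,s)$, respectively $\mathrm{poly}(m,r,s)$, mistakes. We allow dependence on $r$ because the proof of [3, Theorem 1] does; the classes we construct have $r\le\mathrm{poly}(s)$.

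An MB learner is *attribute-efficient* if it makes $\mathrm{poly}(r,s)\,n^a$ mistakes for some $a<1$. It is *strongly attribute-efficient* if it makes $\mathrm{poly}(r,s)\log n$ mistakes. In the IMB model, $m$ replaces $n$. The two *exponents* of a class $C$ are

$$\alpha(C)=\inf\{a\ge0:\ \text{some polynomial-time MB learner makes }\mathrm{poly}(r,s)\,n^a\text{ mistakes}\},$$

$$\beta(C)=\inf\{b\ge0:\ \text{some polynomial-time IMB learner makes }\mathrm{poly}(r,s)\,m^b\text{ mistakes}\},$$

where $\inf\emptyset=\infty$.

We say that *circuits are learnable* if the class of all boolean functions, with circuit size as $s$, is learnable in the MB model. If one-way functions exist, then so do pseudorandom functions [7, 8], and circuits are not learnable.

### 1.2 Informal statement of results

It follows from [3] that $\alpha(C)\le\beta(C)$, and that $\beta(C)\le\alpha(C)/(1-\alpha(C))$ when $\alpha(C)<1$. Our contribution is the converse: if circuits are not learnable, every pair allowed by these inequalities occurs. Under the same assumption we obtain the following consequences.

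- The exponent $\alpha/(1-\alpha)$ of [3] is optimal for every $0<\alpha<1$.
- The hypothesis $n^\alpha$ cannot be relaxed to any rate $n^{1-o(1)}$.
- For every $\varepsilon>0$, some class is learnable with $\mathrm{poly}(s)\,n^\varepsilon$ mistakes but not strongly attribute-efficiently.
- Learnability in the IMB model does not imply attribute-efficient learnability in the MB model.

No weaker assumption gives the characterization. We prove unconditionally that MB learnability implies IMB learnability for all p.e.c. classes *if and only if* circuits are learnable.

Our concepts evaluate a secret circuit on a string $z$, and accept only if their variables hold a redundant encoding of $z$. Part of the encoding leaks the secret. The leak is calibrated so that a learner facing $n$ variables recovers the secret from about $n^\alpha$ examples, while an adversary can use irrelevant variables as decoys to conceal it for about that long.

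The main obstacle is closure under embeddings, since the learner does not even know which variables hold $z$. We overcome it with an encoding that can be located in polynomial time among any number of adversarial variables (Lemma 8).

Several ingredients are borrowed. Letting a large sample reveal a secret through a code is an idea of [5, 15]. The locating argument combines the analysis of the halving algorithm [12] with Nisan–Wigderson designs [14], used as in Trevisan's reconstruction argument [19]. It recurses on the advice, as Ta-Shma, Umans and Zuckerman do [16]. The leak is a variant of extractor codes [17], decoded by pruning prefixes as in [10]. Predictions are combined by weighted majority [13].

Our classes are artificial, and the polynomials in $s$ have very large degree. The results do not determine the exponents of parities or decision lists. We also leave open whether learnability of circuits would force $\alpha(C)=0$ for every learnable p.e.c. class.

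## 2 Additional Definitions

A class is *p.e.c.* if it is closed under fixing variables to constants (projection) and under renaming variables injectively and adding irrelevant ones (embedding). As in [3], size must be invariant under embedding and must not increase under projection. In the IMB model the targets are the embeddings of the concepts into $V_\infty$. Logarithms are base 2, and $[N]=\{0,\dots,N-1\}$.

**Parameters.** Call $\lambda=2^\ell$ *admissible* if $\ell\ge16$ is a power of two. Put $\ell_i=\ell/2^i$ and $\lambda_i=2^{\ell_i}$ for $0\le i\le L$, where $L$ is defined by $\ell_L=8$. Let
$$P_i=\lambda_i^2,\qquad P=P_0P_1\cdots P_{L-1}.$$
Then $\lambda^2\le P\le\lambda^4$. We write $a\in[P]$ in mixed radix, with digits $a_i\in[P_i]$ and with $a_{L-1}$ most significant.

For $K\in\{0,1\}^{\lambda/2}$ and $z\in\{0,1\}^\lambda$, let $U(K,z)$ be the output of the circuit described by $K$ on the appropriate prefix of $z$. Descriptions may be padded, and malformed ones give $0$.

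**Hash functions.** View $z\in\{0,1\}^\lambda$ as a polynomial of degree less than $\lambda$ over the field with $32P^2\lambda$ elements. For field elements $\tau,u,u'$, let $h(z)\in[P]$ consist of the first $\log P$ bits of $u\,z(\tau)+u'$. Let $H$ be the list of these $\mathrm{poly}(\lambda)$ functions. We write $h_i(z)$ for digit $i$ of $h(z)$.

**Dispersers.** We use the following theorem of Ta-Shma, Umans and Zuckerman [16]. For every $k\le\lambda$ there is a bipartite graph with left side $\{0,1\}^\lambda$, left degree $\mathrm{poly}(\lambda)$, and $\Omega(2^k/\lambda^3)$ right vertices, in which any $2^k$ left vertices are adjacent to all but $1/16$ of the right side. Neighbors are computable in time $\mathrm{poly}(\lambda)$.

Take $2^k=\Theta(\lambda^32^j)$ so that there are at least $2^j$ right vertices, and reduce their indices modulo $2^j$ (cf. [18]). This at most doubles the uncovered fraction. We obtain $D=\mathrm{poly}(\lambda)$ and polynomial-time maps
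$$\Gamma_j:\{0,1\}^\lambda\times[D]\to\{0,1\}^j\qquad(0\le j\le\lambda)$$
such that
$$|Z|\ge D2^j\quad\Longrightarrow\quad|\Gamma_j(Z\times[D])|\ge\tfrac78\,2^j.\tag{1}$$
We take $D$ large enough that (1) is vacuous whenever the required $k$ exceeds $\lambda$. Set $\kappa=4D|H|$.

**Beacons.** Fix a *scale* $1\le j\le\lambda$ and a *shift* $\rho\in\{0,1\}^d$, where $0\le d\le\lambda/2$. Put $j^*=\max(j,d)$. The *bucket* of a symbol $u\in\{0,1\}^{j^*}$ is $u_{\le d}\oplus\rho$, where $u_{\le d}$ is the prefix of length $d$. For $e\in[D]$ and $h\in H$, define $y_{\rho,u,e,h}(z)=1$ if and only if

- $\Gamma_d(z,e)$ is the bucket of $u$, and
- bit number $h(z)$ of the padded string $u1^{P-j^*}$ is $1$.

For a *message* $w\in\{0,1\}^\lambda$, let $w^{(p)}$ be $w$ with all but its first $p$ bits set to zero. The *beacon* $\mathcal B(w,j,\rho)$ is the list of functions
$$y_{\rho,u,e,h}\quad\text{with}\quad u=\Gamma_{j^*}(w^{(p)},e'),$$
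indexed by $1\le p\le\lambda$, $e',e\in[D]$ and $h\in H$. We call $d$ its *delay*.

**Templates.** Lemma 8 will supply a list $G$ of $\mathrm{poly}(\lambda)$ boolean functions of $z$, depending only on $\lambda$ and including the bits of $z$.

A *template* consists of an admissible $\lambda$, a string $K\in\{0,1\}^{\lambda/2}$, a string $\rho$ of length at most $\lambda/2$, and one beacon for each scale $j$. Its *key* is $w=K\rho0\cdots0\in\{0,1\}^\lambda$. The beacon at scale $j$ has one of two forms:

- *plain*: $\mathcal B(w,j,0^{d_j})$, for some delay $d_j\le\lambda/2$;
- *shifted*: $\mathcal B(K0\cdots0,j,\rho)$, with delay $d_j=|\rho|$.

Put $d_j=0$ for $j>\lambda$. The *coordinates* of the template are the entries of $G$ and of its beacons. The template defines a function with one variable $x_g$ for each coordinate $g$. This function equals $1$ exactly when there is a $z$ with
$$x_g=g(z)\ \text{ for every coordinate }g,\qquad U(K,z)=1.$$
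Such a $z$ is unique, and we call it the *content* of the instance.

For $w\in\{0,1\}^\lambda$ with first half $K$, let $F(w)$ be the list consisting of $G$, all beacons $\mathcal B(w,j,0^d)$, and all beacons $\mathcal B(K0\cdots0,j,\rho)$ with $\rho$ a prefix of the second half of $w$. It contains the coordinates of every template with key $w$. Its length $R=\mathrm{poly}(\lambda)$ depends only on $\lambda$.

A concept is *derived* from a template if it arises from the template's function by projection and embedding. A set of templates *generates* the p.e.c. class of all concepts derived from its members. The size $s(f)$ is the least $\lambda$ of a member from which $f$ is derived. This meets both requirements on size. A concept of size $s$ has $\mathrm{poly}(s)$ relevant variables and a circuit with $\mathrm{poly}(s)$ gates.

Finally, let $\alpha>0$ and $0\le\theta\le\min(\alpha,1)$. An *$(\alpha,\theta)$-template with cutoff $k$*, where $1\le k\le\lambda$ and $\alpha k\le\lambda/2$, has

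- a plain beacon of delay $\lceil\theta j\rceil$ at each scale $j\le k$, and
- a shifted beacon of delay $|\rho|=\lceil\alpha k\rceil$ at each scale $j>k$.

## 3 The Cost of Transforming an MB Algorithm

Let
$$\mathcal R=\Big\{(\alpha,\beta):\ 0\le\alpha<\infty,\ \ \alpha\le\beta\le\infty,\ \text{ and }\beta\le\frac{\alpha}{1-\alpha}\text{ if }\alpha<1\Big\}.$$

**Theorem 1** *Every p.e.c. class $C$ that is learnable in the MB model has $(\alpha(C),\beta(C))\in\mathcal R$. Moreover, the following are equivalent.*

*(a) Circuits are not learnable.*

*(b) Every point of $\mathcal R$ equals $(\alpha(C),\beta(C))$ for some p.e.c. class $C$.*

*(c) Some p.e.c. class is learnable in the MB model but not in the IMB model.*

The theorem rests on three lemmas. The first is the conversion of [3, Lemma 2], arranged so that it needs no knowledge of the mistake bound. The other two are new.

**Lemma 2** *Let $\mathcal A$ learn a p.e.c. class in the MB model. There is an IMB algorithm with the following property. Suppose $\mathcal A$ makes at most $M(n)$ mistakes on every concept over $V_n$ obtained from the target by projection and embedding. Let $n^*$ be a power of two with $n^*\ge m(M(n^*)+1)$. Then the IMB algorithm makes at most $M(1)+M(2)+M(4)+\dots+M(n^*)$ mistakes and takes time $\mathrm{poly}(n^*,s,\hat m)$ per trial.*

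**Lemma 3** *There is a single MB algorithm that, on any concept over $V_n$ derived from any template, makes at most*
$$M=\mathrm{poly}(\lambda)\,(2^{d_j}+\log^2n),\qquad j=\lceil\log(\kappa(n+2))\rceil,$$
*mistakes and takes time $\mathrm{poly}(n,M)$ per trial.*

**Lemma 4** *Let $C$ be generated by a set of templates. Suppose that for each positive integer $c$ and all sufficiently large admissible $\lambda$, the set contains every $(\alpha,\theta)$-template with parameter $\lambda$ and cutoff $c\log\lambda$. If circuits are not learnable, then $\alpha(C)\ge\alpha$ and $\beta(C)\ge\alpha/(1-\theta)$, where $\alpha/0=\infty$.*

We prove Lemma 2 at the end of this section, Lemma 3 in Sections 4 and 5, and Lemma 4 in Section 6.

**Proof of Theorem 1 (given Lemmas 2–4):** An IMB learner is also an MB learner with $m\le n$, so $\alpha(C)\le\beta(C)$. If $M(n)\le Qn^a$ with $Q\ge1$ and $0<a<1$, then Lemma 2 applies with $n^*\le2(2mQ)^{1/(1-a)}$. This recovers the mistake bound of [3],
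$$O\big(Q^{1/(1-a)}m^{a/(1-a)}\big).\tag{2}$$
Letting $a$ decrease to $\alpha(C)$ proves the first assertion.

*(a) implies (b).* The constant functions realize $(0,0)$. For any other $(\alpha,\beta)\in\mathcal R$, put $\theta=1-\alpha/\beta$. The inequalities defining $\mathcal R$ give $0\le\theta\le\min(\alpha,1)$. Let $C$ be generated by all $(\alpha,\theta)$-templates. By Lemma 4, $\alpha(C)\ge\alpha$ and $\beta(C)\ge\beta$.

For the upper bounds, derive the target from a template with $\lambda=s$ and cutoff $k$. Every delay satisfies $d_j\le\alpha\min(j,k)+1$. Hence the algorithm of Lemma 3 runs in polynomial time and makes at most
$$\mathrm{poly}(s)\big(\min(n,2^k)^\alpha+\log^2n\big)\le\mathrm{poly}(s)\,n^\alpha\tag{3}$$
mistakes. Thus $\alpha(C)=\alpha$.

It remains to show $\beta(C)\le\beta$ when $\theta<1$. Fix $0<\varepsilon<1-\theta$. By Lemma 3 there is $Q=\mathrm{poly}(s)$ such that, for all concepts derived from this template, we may take
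$$M(n)\le Qn^{\theta+\varepsilon}\ \text{ for }n\le2^k/Q,\qquad M(n)\le Q2^{\alpha k}n^\varepsilon\ \text{ for all }n.$$
Let $n_1$ be the least power of two with $n_1^{1-\theta-\varepsilon}\ge2mQ$.

If $n_1\le2^k/Q$, then Lemma 2 with $n^*=n_1$ gives $\mathrm{poly}(s)\,m^{(\theta+\varepsilon)/(1-\theta-\varepsilon)}$ mistakes. Otherwise
$$Q':=Q2^{\alpha k}\le Q(Qn_1)^\alpha\le\mathrm{poly}(s)\,m^{\alpha/(1-\theta-\varepsilon)},$$
and (2) gives $O(Q'^{\,1/(1-\varepsilon)}m^{\varepsilon/(1-\varepsilon)})$ mistakes. In both cases $n^*=\mathrm{poly}(s,m)$. As $\varepsilon\to0$, the two exponents of $m$ tend to $\theta/(1-\theta)\le\beta$ and $\alpha/(1-\theta)=\beta$. So $\beta(C)=\beta$.

*(b) implies (c).* Take the point $(1,\infty)$.

*(c) implies (a).* Suppose circuits are learnable, and let $C$ be a p.e.c. class learnable in the MB model. As a function of its $r$ relevant variables, each target has a circuit of size $\mathrm{poly}(r,s)$. To obtain one, give the learner for $C$ counterexamples until none remain, and hard-wire its final state.

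Our IMB algorithm works in stages $b=1,2,\dots$. In stage $b$ it gives attributes indices from $\{1,\dots,2^b-1\}$ as they appear. It writes each instance as $b$ fields of $b$ bits, padded with zeros, and passes this to a circuit learner started afresh for the stage. After a correct prediction it restores the learner's state and releases the indices just assigned. It moves to the next stage when an instance has more than $b$ ones or the indices run out.

The retained instances of a stage, together with the current one, are labeled by a circuit of size $\mathrm{poly}(b,r,s)$. This circuit searches the fields for the indices of the relevant variables and then evaluates the target. So stage $b$ has $\mathrm{poly}(b,r,s)$ mistakes and uses $\mathrm{poly}(b,r,s)$ indices. Consequently some stage $b\le m+O(\log(r+s+2))$ never ends, and $C$ is learnable in the IMB model. □

The theorem of [3] now becomes an equivalence.

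**Corollary 5** *Suppose circuits are not learnable, and let $a>0$ and $b\ge0$ be real. The statement*

> *every p.e.c. class with a polynomial-time MB learner making $\mathrm{poly}(r,s)\,n^a$ mistakes has a polynomial-time IMB learner making $\mathrm{poly}(r,s)\,m^b$ mistakes*

*holds if and only if $a<1$ and $b\ge a/(1-a)$. Furthermore, there are p.e.c. classes of each of the following kinds:*

1. *MB learnable with $\mathrm{poly}(s)\,n^a$ mistakes, but not strongly attribute-efficiently;*
2. *attribute-efficiently learnable in the MB model, but not attribute-efficiently learnable in the IMB model;*
3. *IMB learnable, but not attribute-efficiently learnable in the MB model.*

**Proof:** Sufficiency is (2). For necessity, and for item 1, use the class constructed above with $\alpha=a$ and $\beta$ as large as $\mathcal R$ allows. By (3), it has mistake bound $\mathrm{poly}(s)\,n^a$. For items 2 and 3, use the points $(1/2,1)$ and $(1,1)$. □

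The same lemmas exclude sublinear rates such as $n/2^{\sqrt{\log n}}$.

**Theorem 6** *Suppose circuits are not learnable, and let $\psi\ge1$ be non-decreasing with $\psi(n)=n^{1-o(1)}$. Then some p.e.c. class is learnable in the MB model with $\mathrm{poly}(s)\,\psi(n)$ mistakes but is not learnable in the IMB model.*

**Proof:** Generate $C$ by those $(1,1)$-templates for which $n\le\lambda\psi(n)$ holds for all $n\le2^k$. For these templates, $\min(n,2^k)\le\lambda\psi(n)$ for every $n$, so the left side of (3) gives the mistake bound. For fixed $c$, we have $n/\psi(n)\le n^{1/c}$ for all large $n$. Hence the cutoff $c\log\lambda$ is allowed for all large $\lambda$, and Lemma 4 gives $\beta(C)=\infty$. □

**Proof of Lemma 2:** Run $\mathcal A$ afresh in stages with $n=1,2,4,\dots$ variables. Give each new attribute an unused index, and start the next stage if none is available. After a correct prediction, restore the state of $\mathcal A$ and release the indices just assigned.

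The retained instances and the current one are consistent with a concept over $V_n$. It is obtained from the target by setting unindexed variables to $0$ and moving the others to their indices. The stage therefore has at most $M(n)$ mistakes and needs at most $m(M(n)+1)$ indices. So the algorithm never passes stage $n^*$. □

## 4 Locating the Content of an Instance

We first record what we need from the hash functions.

**Lemma 7** *Let $h$ be uniform in $H$.*

*(i) Two distinct strings collide under $h$ with probability at most $1/\lambda$.*

*(ii) Consider $B$ strings, none occurring more than $B/(32P^2)$ times. For each $a\in[P]$, the probability that fewer than $B/(2P)$ of them hash to $a$ is at most $1/(4P)$.*

*(iii) Any set of at least $32P^2$ strings is mapped onto $[P]$ by some member of $H$.*

**Proof:** Put $\varepsilon=1/(32P^2)$. Each $h(z)$ is uniform, even given $\tau$. For $z\ne z'$ we have $z(\tau)=z'(\tau)$ with probability at most $\varepsilon$, and given any other $\tau$ the two hash values are independent. The collision probability is thus at most $\varepsilon+1/P\le1/\lambda$.

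In (ii), the number of strings hashing to $a$ has mean $B/P$. Pairs of equal strings and pairs of distinct strings each contribute at most $\varepsilon B^2/P$ to its variance. Chebyshev's inequality bounds the probability by $8\varepsilon P=1/(4P)$. Part (iii) follows by a union bound over $a$. □

A *row* is an assignment $x_t$ to $n\ge2$ variables together with a content $z_t\in\{0,1\}^\lambda$. A variable $v$ *agrees* with a function $g$ on a set of rows if $x_t(v)=g(z_t)$ on each of them. In the next lemma, the algorithm is told neither the contents nor which variables agree with which functions.

**Lemma 8** *For each admissible $\lambda$ there is a list $G$ of boolean functions on $\{0,1\}^\lambda$, constructible and evaluable in time $\mathrm{poly}(\lambda)$, that includes the bits of $z$ and all indicators $\mathbf 1[h(z)=a]$ for $h\in H$ and $a\in[P]$. There is also an algorithm, running in time $\mathrm{poly}(n,\lambda,B)$, with the following property.*

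*Consider $PB$ rows, divided into consecutive blocks $0,\dots,P-1$ of length $B$. Suppose that each $g\in G$ agrees with some variable on all the rows, and that no content occurs more than $B/(32P^2)$ times. Then there are $h\in H$ and $a\in[P]$ such that:*

*(i) at least $B/(2P)$ rows of block $a$ satisfy $h(z_t)=a$;*

*(ii) given $n,\lambda,B,a$ and the assignments in the blocks before $a$, the algorithm lists $\lambda$-tuples of variables, one of which takes the value $z_t$ on every row counted in (i).*

**Proof:** We define maps $Y_i:\{0,1\}^\lambda\to\{0,1\}^{\lambda_i}$, beginning with $Y_0(z)=z$. The last map $Y_L$ has only 256 bits, so its variables can be guessed. Being able to read $Y_{i+1}$ will let us find variables for $Y_i$.

*Designs.* For each $i<L$, choose words $E_c$, for $c\in[P_i]$, of length $\ell_i$ over an alphabet of size $2^{12}$, any two agreeing in fewer than $\ell_i/4$ positions. A greedy choice works and takes time $\mathrm{poly}(\lambda)$. Indeed, there are $2^{12\ell_i}$ words, and each choice excludes at most $2^{\ell_i}2^{9\ell_i}$ of them.

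A *seed* of level $i$ is a table $\tau$ with one bit for each pair (position, letter). Let $\tau(c)\in\{0,1\}^{\ell_i}$ be the string whose bit $b$ is $\tau[b,E_c(b)]$.

*The encoding.* Fix $h\in H$, $a\in[P]$, and a seed $\sigma_i$ of each level. Index the bits of $Y_i(z)$ by strings $\xi\in\{0,1\}^{\ell_i}$. Given $Y_i$, define for each seed $\tau$ of level $i$
$$g_{i,\tau}(z)=Y_i(z)\big[\tau(h_i(z))\big].$$
Let $\sigma_i^\xi$ be $\sigma_i$ with each entry $[b,E_{a_i}(b)]$ overwritten by $\xi_b$. Then
$$g_{i,\sigma_i^\xi}(z)=Y_i(z)[\xi]\qquad\text{whenever }h_i(z)=a_i.\tag{4}$$
If instead $h_i(z)=c\ne a_i$, then $g_{i,\sigma_i^\xi}(z)$ depends on $\xi$ only through the positions where $E_c$ and $E_{a_i}$ agree. Its values for all $\xi$ therefore fit in a table of at most $2^{\ell_i/4}$ bits, indexed by that part of $\xi$.

Let $Y_{i+1}(z)$ consist of the digit $h_i(z)$, then this table if $h_i(z)\ne a_i$, then zeros. There is room, since $2\ell_i+2^{\ell_i/4}\le2^{\ell_i/2}$ for $\ell_i\ge16$. Note that $Y_i$ depends only on $h$ and on the digits and seeds of levels below $i$.

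Besides the required bits and indicators, $G$ contains all functions $g_{i,\tau}$ and all bits of $Y_L$, for every choice of $h,a,\sigma_0,\dots,\sigma_{L-1}$. Level $i$ has $\lambda_i^{4096}$ seeds and $\prod_i\lambda_i\le\lambda^2$, so $G$ has polynomial length.

*Choosing the parameters.* Let $I_L$ be the set of all rows. For $i<L$, let $I_i(c)$ consist of the rows $t\in I_{i+1}$ for which both $h_i(z_t)$ and digit $i$ of the block number equal $c$. Put $I_i=I_i(a_i)$. Then $I_0$ is the set counted in (i). For $c<a_i$, all rows of $I_i(c)$ precede block $a$.

For $0\le c\le P_i$, let $W_i(\tau,c)$ be the set of variables agreeing with $g_{i,\tau}$ on $I_i(0)\cup\dots\cup I_i(c-1)$. These sets are nonempty and decrease with $c$, so for each $\tau$,
$$\sum_{c\in[P_i]}\log\frac{|W_i(\tau,c)|}{|W_i(\tau,c+1)|}\le\log n.\tag{5}$$
Define
$$\mathrm{cost}_i=\sum_{\xi\in\{0,1\}^{\ell_i}}\log\frac{|W_i(\sigma_i^\xi,a_i)|}{|W_i(\sigma_i^\xi,a_i+1)|}.$$

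Choose $h$, $a$ and the seeds independently and uniformly. Condition on everything except $a_i$ and $\sigma_i$. This fixes all the sets $W_i(\tau,c)$. For uniform $\xi$, the seed $\sigma_i^\xi$ is uniform and independent of $a_i$. Thus (5) gives
$$\mathbb E[\mathrm{cost}_i]\le\lambda_i\frac{\log n}{P_i}=\frac{\log n}{\lambda_i}.$$
Since $\sum_{i<L}1/\lambda_i<1/4$, Markov's inequality shows that
$$\sum_{i<L}\mathrm{cost}_i\le\log n\tag{6}$$
with probability at least $3/4$. By Lemma 7(ii), assertion (i) also holds with probability at least $3/4$. Fix a choice for which both hold.

*A randomized search.* The search is given $a$, but not $h$ or the seeds. It first picks 256 variables independently and uniformly. With probability at least $n^{-256}$, they spell $Y_L(z_t)$ on all rows.

Suppose it has variables spelling $Y_{i+1}(z_t)$ on $I_{i+1}$, and knows which rows before block $a$ lie in $I_{i+1}$. On those rows it reads $h_i(z_t)$, and so learns which of them lie in each $I_i(c)$. On the rows of $I_i(c)$ with $c<a_i$, it also reads $g_{i,\sigma_i^\xi}(z_t)$ for every $\xi$ from the table. It can therefore compute $W_i(\sigma_i^\xi,a_i)$.

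For each $\xi$ it picks a uniform member of this set. Call the pick successful if it lies in $W_i(\sigma_i^\xi,a_i+1)$. All picks of this level succeed with probability $2^{-\mathrm{cost}_i}$. In that event, by (4), the chosen variables spell $Y_i(z_t)$ on $I_i$.

The search does this for $i=L-1,\dots,0$. By (6), with probability at least $n^{-257}$ it ends with variables spelling $z_t$ on $I_0$.

*Removing the randomness.* The search makes at most $2\lambda$ picks. Implement each by a number from $[4\lambda n]$, taking the element whose rank is that number modulo the size of the set. Each element keeps at least a $1-1/(4\lambda)$ fraction of its probability. As long as all picks succeed, the sets sampled from are the fixed sets above. Hence the successful sequences of numbers contain a product set of density at least $n^{-257}/2$.

Linial, Luby, Saks and Zuckerman [11] construct, in deterministic time $\mathrm{poly}(q,k,1/\varepsilon)$, a subset of $[q]^k$ meeting every product set of density at least $\varepsilon$. Our algorithm runs the search on each point of such a subset and lists the results, abandoning any run that meets an empty set. □

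## 5 Learning the Derived Concepts

Once contents can be read, a beacon reveals the key. Put $N_d=64P^2D^22^d$.

**Lemma 9** *There is an algorithm that takes $\lambda$, $d$, and $N_d$ rows on $n$ variables with distinct, known contents, and outputs a list of strings in time $\mathrm{poly}(n,\lambda,2^d)$. Let $j=\lceil\log(\kappa n)\rceil$. If a template has $d_j=d$, and each of its coordinates agrees with some variable on these rows, then its key is in the list.*

**Proof:** If $j>\lambda$, list all $2^\lambda<\kappa n$ strings. Otherwise fix a shift $\rho\in\{0,1\}^d$, and let $j^*=\max(j,d)$. Call $u\in\{0,1\}^{j^*}$ *plausible* if, for all $e$ and $h$, some variable agrees with $y_{\rho,u,e,h}$ on the rows. We claim that at most half of all symbols are plausible.

Split the contents into $64P^2D$ groups of size $D2^d$. By (1), the image of each group under $\Gamma_d$ misses at most $1/8$ of the buckets. Call a bucket *rich* if at least half of the groups reach it. At most $1/4$ of the buckets are not rich, and these account for at most $1/4$ of the symbols.

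For each rich bucket $b$ there is an $e_b$ such that $\Gamma_d(z,e_b)=b$ for at least $32P^2$ contents $z$. By Lemma 7(iii), some $h_b\in H$ maps these contents onto $[P]$. To a plausible symbol $u$ with rich bucket $b$, assign a triple $(e_b,h_b,v)$, where $v$ agrees with $y_{\rho,u,e_b,h_b}$.

This triple determines $u$. Because of the padding, $v$ equals $1$ on some row $t$, and any such row gives $b=\Gamma_d(z_t,e_b)$. The rows with $\Gamma_d(z_t,e_b)=b$ then display every bit of $u$. So there are at most $nD|H|\le2^{j^*}/4$ such symbols, which proves the claim.

Call $w'\in\{0,1\}^\lambda$ a *survivor* if $\Gamma_{j^*}(w',e')$ is plausible for every $e'$. By (1) and the claim, there are fewer than $D2^{j^*}$ survivors. Start with $S_0=\{0^\lambda\}$. Form $S_p$ by setting bit $p$ of each member of $S_{p-1}$ in both ways and keeping the survivors. This takes time $\mathrm{poly}(n,\lambda,2^d)$.

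If the template's beacon at scale $j$ is $\mathcal B(w',j,\rho)$, then every $w'^{(p)}$ with $p\ge1$ is a survivor, so $w'\in S_\lambda$. We run the procedure for all $2^d$ shifts. For each resulting $w'$, with first half $K'$, we list both $w'$ and $K'\rho0\cdots0$. This covers both the plain and the shifted case. □

A negative example need not have a content, so Lemmas 8 and 9 can be applied only to positive examples. The following standard form of weighted majority [13] lets us work with these alone.

A *feature* is a boolean function of the current instance and of the earlier mistakes with their labels. A mistake is *positive* or *negative* according to its true label. Let $N^+(\gamma)$ and $N^-(\gamma)$ count the positive and negative mistakes on which the feature $\gamma$ was $1$.

**Lemma 10** *Let $\mathcal F$ be a finite set of features and let $T\ge4$ be a power of four. There is a prediction rule, taking time $\mathrm{poly}(T,|\mathcal F|)$ given the feature values, with the following property. At its $T$th mistake, every $\gamma\in\mathcal F$ satisfies*
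$$|N^+(\gamma)-N^-(\gamma)|\le\Delta:=\sqrt T\,(1+\ln(2|\mathcal F|)).$$

**Proof:** Keep weights $W_\gamma^+$ and $W_\gamma^-$, initially $1$. Predict $1$ exactly when $\sum_\gamma(W_\gamma^+-W_\gamma^-)\gamma>0$. On a mistake, let $y=\pm1$ be the sign of the true label, and multiply $W_\gamma^\pm$ by $1\pm\eta y\gamma$, where $\eta=T^{-1/2}$.

The total weight never increases, so no weight exceeds $2|\mathcal F|$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we get
$$\pm\eta\,(N^+(\gamma)-N^-(\gamma))-\eta^2T\le\ln(2|\mathcal F|).\qquad\square$$

Say that features $\gamma_1,\dots,\gamma_b$ *cover* $\gamma$ if one of them is $1$ on every negative mistake on which $\gamma$ is $1$. In that case $N^-(\gamma)\le\sum_iN^-(\gamma_i)$, and Lemma 10 gives
$$N^+(\gamma)\le(b+1)\Delta+\sum_{i=1}^bN^+(\gamma_i).\tag{7}$$

**Proof of Lemma 3:** Append to every instance two variables with constant values $0$ and $1$, and let $n$ now include them. Each coordinate $g$ of the target's template is then carried by some variable $v(g)$, even if it was fixed by a projection.

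The algorithm runs in phases $T=4,16,64,\dots$. Each phase starts afresh, uses Lemma 10, and ends at its $T$th mistake.

*The features of phase $T$.* Fix an absolute constant $c_0$ with $\lambda^{c_0}\ge256P^3R$ for all admissible $\lambda$. The constant $1$ and all conjunctions of at most $c_0+1$ literals are features.

For each admissible $\lambda$ with $4P\le T$, put $B=T/(4P)$. A trial *lies in block $a$* if the number of earlier positive mistakes in the phase is at least $aB$ and less than $(a+1)B$. A *context* consists of

- such a $\lambda$ and a block $a\in[P]$,
- a variable $v^*$, and
- a position in the list that Lemma 8 produces from the first $aB$ positive mistakes.

A trial with instance $x$ is *in the context* if it lies in block $a$ and $x(v^*)=1$. Its *reading* $\hat z$ is the value on $x$ of the tuple at the given position. Each context contributes the following features.

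1. The feature $\gamma_{\rm old}$ is $1$ if the trial is in the context and some earlier positive mistake in the context has the same reading. With $x'$ the first such mistake, we also include $\gamma_{\rm old}\wedge\mathbf 1[x(v)\ne x'(v)]$ for every variable $v$.

2. For each $d\le\lambda/2$ with $N_d\le T$, the feature $\gamma_d$ is $1$ if the trial is in the context and the earlier positive mistakes in the context have at least $N_d$ distinct readings. Apply Lemma 9 to the first $N_d$ of these mistakes that had new readings, treating readings as contents. For each position in the resulting list, let $\hat w$ be its entry and $\hat K$ the first half of $\hat w$. We also include
$$\gamma_d\wedge\mathbf 1[U(\hat K,\hat z)=0]\qquad\text{and}\qquad\gamma_d\wedge\mathbf 1[x(v)\ne g(\hat z)]$$
for every variable $v$ and every $g\in F(\hat w)$.

Both subroutines are cut off at their time bounds, and a feature that refers to a missing list entry is $0$. Thus there are $\mathrm{poly}(n,T)$ features, named in advance and each computable in time $\mathrm{poly}(n,T)$. In particular, $\Delta=O(\sqrt T\log(nT))$.

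*A long phase cannot end.* Now let $\lambda$ be the parameter of the target's template, and let $d=d_j$ with $j=\lceil\log(\kappa n)\rceil$. Suppose that
$$T>16P^2N_d\qquad\text{and}\qquad(2R+3)\Delta\le\frac{T}{256P^3}.\tag{8}$$
These conditions hold for some phase with $T\le\mathrm{poly}(\lambda)(2^d+\log^2n)$. It suffices to show that this phase never ends, since the mistake and time bounds then follow. Suppose it does end. The constant feature shows that it has at least $(T-\Delta)/2\ge PB$ positive mistakes.

First we show that no content is frequent. Let $z^*$ be the content of a positive mistake. By Lemma 7(i) and averaging, there are $c_0$ hash functions such that at most $T/\lambda^{c_0}$ positive mistakes have a content that differs from $z^*$ but collides with it under all of them. Let $\gamma$ be the conjunction of the variables carrying $\mathbf 1[h(z)=h(z^*)]$ for these functions $h$.

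An instance that matches $g(z^*)$ on every coordinate $g$ is positive. So the at most $R$ features $\gamma\wedge\mathbf 1[x(v(g))\ne g(z^*)]$ cover $\gamma$. Each is $1$ on at most $T/\lambda^{c_0}$ positive mistakes. By (7) and (8), the number of positive mistakes with content $z^*$ is at most
$$(R+1)\Delta+\frac{RT}{\lambda^{c_0}}\le\frac{T}{128P^3}=\frac{B}{32P^2}.$$

Lemma 8 therefore applies to the first $PB$ positive mistakes. Take the $h$, $a$ and tuple that it provides, and let $v^*$ carry $\mathbf 1[h(z)=a]$. The resulting context contains at least $B/(2P)=T/(8P^2)$ positive mistakes, and on all of them the reading equals the content. Each of these mistakes is of at least one of three kinds.

*Mistakes with $\gamma_{\rm old}=1$.* A negative instance differs from the positive instance $x'$ on some $v(g)$, while positive instances with equal contents agree on every $v(g)$. So $\gamma_{\rm old}$ is covered by at most $R$ features that vanish on all positive mistakes. By (7), $N^+(\gamma_{\rm old})\le(R+1)\Delta$.

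*Mistakes with $\gamma_d=1$.* If there are any, Lemma 9 places the true key at some position of the list. On a negative instance, either $U(K,\hat z)=0$ or $x(v(g))\ne g(\hat z)$ for some coordinate $g$. Neither happens on a positive mistake in the context. By (7), $N^+(\gamma_d)\le(R+2)\Delta$.

*All other mistakes.* Each has a new reading and occurs before $N_d$ distinct readings have been collected. There are at most $N_d$ of these.

Altogether $T/(8P^2)\le N_d+(2R+3)\Delta$, which contradicts (8). □

## 6 Lower Bounds

We now show that a learner with a smaller exponent could learn arbitrary circuits. Plain beacons are concealed by supplying variables for every possible symbol. Shifted beacons are silenced by choosing the shift after the learner has run.

**Proof of Lemma 4:** Suppose one of the two bounds fails. Then a polynomial-time algorithm $\mathcal A$ for $C$ does one of the following.

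- It makes $\mathrm{poly}(r,s)\,n^{\alpha'}$ mistakes in the MB model, with $0\le\alpha'<\alpha$. In this case put $\theta'=0$ and $\delta=\alpha'$.
- It makes $\mathrm{poly}(r,s)\,m^{\beta'}$ mistakes in the IMB model, with $\beta'\ge0$ and $\beta'(1-\theta)<\alpha$. In this case choose a rational $\theta'\in[0,\theta]$ with $\delta:=\beta'(1-\theta')<\alpha$.

Let $k=c\log\lambda$, for a constant $c$ to be chosen, and let $\lambda$ be large.

*The instances.* For $z\in\{0,1\}^\lambda$ we define an instance $X(z)$. It has a variable with value $g(z)$ for each $g\in G$. It also has a variable with value $y_{0^d,u,e,h}(z)$ for each choice of

- a scale $j\le k$ and an integer $d$ with $\theta'j\le d\le j$,
- a beacon index $(p,e',e,h)$, and
- a symbol $u\in\{0,1\}^j$.

This instance is computable from $z$ alone in time $\mathrm{poly}(\lambda,2^k)$, and it has $n\le R2^k$ variables. With the other indices fixed, $y_{0^d,u,e,h}(z)=1$ forces the first $d$ bits of $u$. Hence $X(z)$ has at most $R2^{(1-\theta')k}$ ones.

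A concept derived from a generating template with parameter $\lambda$ has $s\le\lambda$ and $r\le R$. So in either model, on instances $X(z)$ labeled by such a concept, $\mathcal A$ makes at most
$$M=\lfloor\lambda^{c_1}2^{\delta k}\rfloor$$
mistakes, where $c_1$ does not depend on $c$. Since $\delta<\alpha$, we can fix $c$ so that
$$R(M+1)<2^{\alpha k}\tag{9}$$
for all large $\lambda$. Both $M$ and the time of $\mathcal A$ per trial are now $\mathrm{poly}(\lambda)$.

*Consistency.* We claim that for every $K$ and every set $Z$ of at most $M+1$ strings, some such concept $f$ satisfies $f(X(z))=U(K,z)$ for all $z\in Z$.

Consider the $(\alpha,\theta)$-templates with this $K$ and cutoff $k$. They differ only in the shift $\rho\in\{0,1\}^d$, where $d=\lceil\alpha k\rceil$. The symbol $u$ in each shifted coordinate depends on $K$ but not on $\rho$. That coordinate can be nonzero at $z$ only if
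$$\rho=\Gamma_d(z,e)\oplus u_{\le d}.$$
Over all shifted coordinates and all $z\in Z$, this excludes at most $R(M+1)<2^d$ shifts, by (9). Choose a shift that is not excluded, so that every shifted coordinate vanishes on $Z$.

In the resulting template, fix all shifted coordinates to $0$. Send each coordinate from $G$ to its own variable in $X$. Send each plain coordinate to the variable with the same scale, delay, index and symbol. That variable exists whatever the key is. The derived concept $f$ proves the claim.

*Learning circuits.* To learn $U(K,\cdot)$ for an unknown $K$, predict on $z$ as $\mathcal A$ does on $X(z)$. Restore the state of $\mathcal A$ after each correct prediction.

While there have been at most $M$ mistakes, the claim applies to the retained strings together with the current one. The run of $\mathcal A$ on these strings is therefore a legal run on a concept of $C$. So its time bound holds, and an $(M+1)$st mistake is impossible. We have learned $U(K,\cdot)$ with $\mathrm{poly}(\lambda)$ mistakes and $\mathrm{poly}(\lambda)$ time per trial, for every $K$ and every large admissible $\lambda$.

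For a circuit of unknown size, pad the inputs and try the admissible values of $\lambda$ in increasing order, starting above the input length. Move to the next value whenever a fixed polynomial bound on mistakes or time is exceeded. Each admissible value is the square of the previous one, so the final $\lambda$ is polynomial in the input length and the circuit size. Thus circuits are learnable, contrary to hypothesis. □
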